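# Electrically coupled quadratic integrate-and-fire neurons beyond the Lorentzian: exact thresholds for the loss of asynchrony

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firing rate equations for quadratic integrate-and-fire (QIF) neurons usually assume Lorentzian heterogeneity. Pietras and Montbrió found numerically that, with gap junctions, other distributions give a similar phase diagram but also a transition that the Lorentzian lacks: diversity can make a population with negative mean input oscillate. We determine which parts of this picture are general, for the infinite population under the Lorentzian ansatz for the voltages.

First, for purely electrical coupling of any strength and every bounded symmetric unimodal density with a finite moment of order 1/2, we count the unstable eigenvalues of all stationary states away from bifurcation points. There is always exactly one Hopf curve, and an explicit formula gives the input above which linear stability is lost.

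Second, we solve the nonlinear problem near threshold for weak heterogeneity. Here the density has locally bounded variation and analytic or vanishing tails, and inhibitory or moderately excitatory chemical synapses are allowed. Nearly synchronous solutions come to rest below the threshold and converge to a single periodic orbit above it.

Third, we compute the sign of this threshold. It is negative for zero mean and finite variance, however strong the inhibition. For symmetric power-law tails it changes sign at an exponent set by the ratio of chemical to electrical coupling. For one analytic unimodal density it changes sign infinitely often as the heterogeneity tends to zero.

## 1. Introduction

Neurons of the same type differ in excitability, and gap junctions pull their voltages together. The competition between these effects decides whether a population stays asynchronous or develops a rhythm. How much does the outcome depend on the shape of the distribution of excitabilities? Is there one phase diagram for all bell-shaped distributions? And when does diversity create a rhythm instead of destroying it?

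We study these questions for globally coupled QIF neurons,
$$
\dot V_j=V_j^2+I+\Delta\xi_j+g(v-V_j)+Js,\qquad \tau\dot s=-s+r, \tag{1.1}
$$
where $V_j$ is reset to $-\infty$ on reaching $+\infty$. Here $v$ is the mean voltage and $r$ the firing rate. The constants $g>0$ and $J$ are the electrical and chemical coupling strengths, and $\tau>0$. The $\xi_j$ have density $\rho$, and $\Delta>0$ measures the heterogeneity.

For infinitely many neurons, the ansatz of Montbrió, Pazó and Roxin [10], related to that of Ott and Antonsen [12], takes the voltages at each $\xi$ to be Lorentzian, with center $\operatorname{Re}z(t,\xi)$ and half-width $\operatorname{Im}z(t,\xi)$. With $\eta=\Delta\xi$, this gives
$$
\dot z=z^2-gz+\eta+q,\qquad q=I+gv+Js,\qquad v+i\pi r=\int z\rho\,d\xi,\qquad \tau\dot s=-s+r. \tag{1.2}
$$
All our results concern (1.2).

For Lorentzian $\rho$, the system closes in $r$, $v$ and $s$. Its phase diagram with gap junctions was found in [14]. Other densities have been treated by finite-dimensional approximation [1, 5, 16]. In this way Pietras and Montbrió [15] computed phase diagrams for nearly Gaussian and nearly uniform heterogeneity. They found the same bifurcations as for the Lorentzian, but the oscillatory region extended to $I<0$, where it can be entered by increasing $\Delta$.

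Diversity-induced firing was known for active rotators [20], and Lafuerza, Colet and Toral [6] had noticed that Lorentzian frequencies suppress it. The rigorous constructions of collective oscillations closest to ours [2, 8] use independent noise and regular interactions. In (1.2) there is no noise, and the mean voltage becomes singular when a narrow population spikes.

In Section 2 we take $J=0$ and solve the linear stability problem for bounded symmetric unimodal densities, at all $g$ and $\Delta$. Section 3 treats the nonlinear dynamics. Its main result, Theorem 3.3, shows that for small $\Delta$ and nearly synchronous initial states, the threshold separates rest from an attracting rhythm. It covers Gaussian and uniform heterogeneity without approximation. In Section 4 we determine when the threshold lies at negative input, and Section 5 concludes.

**Remark 1.1.** Rescaling voltages and rates by $g$, and time by $1/g$, replaces $(g,I,\Delta,J,\tau)$ by $(1,I/g^2,\Delta/g^2,J/g,g\tau)$. We use this to set $g=1$ where convenient.

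## 2. Stationary states and their stability

### 2.1. The characteristic equation

Assume $\int|\xi|^{1/2}\rho\,d\xi<\infty$, and let $\rho_\Delta$ be the density of $\eta$. As in [15], stationary states are labeled by the effective input $p=q-g^2/4$:
$$
z=\frac g2-k,\qquad k=\sqrt{-p-\eta-i0}.
$$
Neurons with $\eta<-p$ sit at their stable fixed point, and the others fire with angular frequency $2\sqrt{p+\eta}$. The state is self-consistent when $I=\mathcal I(p)$, where
$$
\mathcal I(p)=p-\frac{g^2}4+g\int\sqrt{(-p-\eta)_+}\,\rho_\Delta\,d\eta-\frac J\pi\int\sqrt{(p+\eta)_+}\,\rho_\Delta\,d\eta. \tag{2.1}
$$

For the rest of this section let $J=0$. A perturbation $u$ of $z$ obeys $\dot u=-2ku+g\,\delta v$ to first order. Hence $\delta v$ solves a Volterra equation with kernel $g\operatorname{Re}\int e^{-2kt}\rho_\Delta\,d\eta$, whose characteristic equation is
$$
g\chi(\lambda)=1,\qquad 
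\chi(\lambda)=\int_{\eta<-p}\frac{\rho_\Delta\,d\eta}{\lambda+2k}+\int_{\eta>-p}\frac{\lambda\rho_\Delta\,d\eta}{\lambda^2+4(p+\eta)}. \tag{2.2}
$$
Its roots with $\operatorname{Re}\lambda>0$ are the *unstable eigenvalues*. We call a state without them *linearly stable*.

### 2.2. Symmetric unimodal heterogeneity

Let $\rho$ be bounded, even and nonincreasing on $[0,\infty)$, with $\rho(0)=\rho(0+)$. Define
$$
A(p)=\int_0^\infty\rho_\Delta(p+y^2)\,dy,\qquad
B(p)=A(p)+\int_0^\infty\frac{p_+}{p_++y^2}\big[\rho_\Delta(0)-\rho_\Delta(p+y^2)\big]dy. \tag{2.3}
$$
Then $\mathcal I'=1-gA$. Also $B=A$ for $p\le0$, and $B>A$ for $p>0$.

**Theorem 2.1.** *Let $J=0$, and let $\rho$ be bounded, symmetric and unimodal with $\int|\xi|^{1/2}\rho\,d\xi<\infty$. For all $g,\Delta>0$, the number of unstable eigenvalues of the state $p$, with multiplicity, is*
$$
0\ \text{ if } gB(p)<1,\qquad 2\ \text{ if } gA(p)<1<gB(p),\qquad 1\ \text{ if } gA(p)>1 .
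$$
*On $[0,\infty)$, the function $B$ is continuous and increases strictly from $A(0)$ to $\infty$.*

We use the argument principle, as Penrose [13] did for plasmas. The key point is that resting and firing neurons combine into one Hilbert transform in $\operatorname{Im}\chi$. Symmetry and unimodality then act as they do for incoherence in the Kuramoto model [19], although (1.2) has no rotational symmetry.

*Proof.* Write $\rho_\Delta(\eta)=\int\mathbf 1_{|\eta|<b}\,\nu(db)$, with $\nu$ a finite positive measure on $(0,\infty)$. Let $\lambda=\varepsilon+i\omega$ with $\varepsilon>0$.

*The imaginary part.* For $\omega>0$, put $\eta_0=-p-\lambda^2/4$. Then
$$
\chi(\lambda)=\frac\lambda4\,\mathcal C(\eta_0)-\int_{\eta<-p}\frac{2k\rho_\Delta\,d\eta}{\lambda^2-4k^2},\qquad 
\mathcal C(\eta_0)=\int\frac{\rho_\Delta\,d\eta}{\eta-\eta_0}.
$$
The integral over $\eta<-p$ extends continuously to $\varepsilon=0$ and is real there. Moreover $|\operatorname{Im}\mathcal C|\le\pi\rho_\Delta(0)$. So, locally uniformly in $\omega>0$ as $\varepsilon\to0$,
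$$
\operatorname{Im}\chi=\frac\omega4\operatorname{Re}\mathcal C(\eta_0)+o(1),\qquad 
\operatorname{Re}\mathcal C(\eta_0)=\int\log\left|\frac{b-\eta_0}{b+\eta_0}\right|\nu(db). \tag{2.4}
$$
For every $b$, the logarithm has the sign of $-\operatorname{Re}\eta_0$ and is bounded away from zero on compact subsets of $\{\operatorname{Re}\eta_0\ne0\}$. Therefore, on any compact set of $\omega>0$ with $\omega^2\neq4p$, and for small $\varepsilon$, $\operatorname{Im}\chi$ has the sign of $4p-\omega^2$.

*The real part.* The first term of (2.2) is continuous on $\operatorname{Re}\lambda\ge0$ and vanishes at infinity, since $|\lambda+2k|\ge2k$. The real part of the second term is the Poisson integral of
$$
\omega\mapsto\tfrac\pi4|\omega|\,\rho_\Delta(\omega^2/4-p).
$$
This function is bounded and vanishes at infinity. It is continuous at $0$ and, if $p>0$, at $2\sqrt p$. Thus $\operatorname{Re}\chi$ tends to $A(p)$ as $\lambda\to0$, and to $0$ as $\lambda\to\infty$. For $p>0$, its limit at $2i\sqrt p$ is
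$$
\int_0^\infty\frac{y^2\rho_\Delta(p+y^2)}{p+y^2}\,dy+\frac\pi2\sqrt p\,\rho_\Delta(0)=B(p).
$$

*The count.* Follow $D=1-g\chi(\varepsilon+i\omega)$ from $\omega=0$ to $\infty$, for small $\varepsilon$. It starts on the real axis with the sign of $1-gA$. If $p>0$, it passes through the lower half-plane, then through a region where $\operatorname{Re}D$ has the sign of $1-gB$, and then through the upper half-plane. Finally it stays in $\operatorname{Re}D>0$ and tends to $1$. If $p\le0$, the first two of these stages are absent.

In the three cases of the theorem, $\arg D$ therefore changes by $0$, $-2\pi$ and $-\pi$. Since $\chi(\bar\lambda)=\overline{\chi(\lambda)}$ and $\chi\to0$ at infinity in $\operatorname{Re}\lambda\ge\varepsilon$, there are $0$, $2$ and $1$ roots in $\operatorname{Re}\lambda>\varepsilon$. This holds for all small $\varepsilon$.

*Monotonicity.* The contribution of $\mathbf 1_{|\eta|<b}$ to $B$ is $\sqrt{b-p}+\sqrt p\arcsin\sqrt{p/b}$ for $0\le p\le b$, and $\frac\pi2\sqrt p$ for $p\ge b$. Its derivative with respect to $\sqrt p$ is $\arcsin\min(1,\sqrt{p/b})$. Integrating against $\nu$ finishes the proof. ∎

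### 2.3. The threshold

If $gA(0)<1$, let $p_H>0$ be the unique solution of $gB(p_H)=1$. Otherwise put $p_H=0$. Define
$$
I_*(g,\Delta)=\max_{p\le p_H}\mathcal I(p). \tag{2.5}
$$

**Corollary 2.2.** *Under the assumptions of Theorem 2.1, suppose $I$ is not a critical value of $\mathcal I$. If $I<I_*$, the stationary state with the smallest $p$ is linearly stable. If $I>I_*$, every stationary state has an unstable eigenvalue.*

*Proof.* We have $\mathcal I(p)\to-\infty$ as $p\to-\infty$. For $I<I_*$, the smallest solution of $\mathcal I(p)=I$ thus has $p<p_H$ and $\mathcal I'(p)>0$, so $gB(p)<1$. For $I>I_*$, every solution has $p>p_H$, so $gB(p)>1$. ∎

Every such density therefore has exactly one Hopf curve,
$$
g=1/B(p),\qquad I=\mathcal I(p),\qquad p>0.
$$
The frequency $2\sqrt p$ on this curve is that of the neuron at the mode of the distribution. As $p\to0$, the curve ends on the fold curve $gA=1$, at
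$$
g_{BT}=\frac{4\sqrt\Delta}{m_-},\qquad I_{BT}=\frac{g_{BT}^2}8\,(m_+m_--2),\qquad m_\pm=\int|\xi|^{\pm1/2}\rho\,d\xi. \tag{2.6}
$$
This is the Bogdanov–Takens point in the diagrams of [14, 15]. The product $m_+m_-$ is $4/3$ for the uniform density, $\sqrt2$ for the Gaussian and $2$ for the Lorentzian. In the last case we recover the point $(I,g)=(0,2\sqrt{2\Delta})$ of [14].

## 3. Nonlinear mean-field dynamics

### 3.1. Averaging in the complex plane

The average in (1.2) is a principal value. It is customarily evaluated by continuing $z$ to complex $\xi$ and moving the contour [10, 12]. We follow this prescription without requiring $\rho$ to be rational.

**Definition 3.1.** A density $\rho$ is *admissible* if it has bounded variation on bounded intervals and, for some $\xi_0,\theta>0$ and $\beta>1/2$, its tails extend holomorphically to $\{\pm\operatorname{Re}\xi\ge\xi_0,\ 0\le\operatorname{Im}\xi\le\theta|\operatorname{Re}\xi|\}$ with $|\rho(\xi)|\le C(1+|\xi|)^{-1-\beta}$. It is *analytic* if it extends with this bound to $\{0\le\operatorname{Im}\xi\le\theta(1+|\operatorname{Re}\xi|)\}$.

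The tails may vanish, so the uniform density is admissible. The Gaussian, the rational and $q$-Gaussian densities of [15], and Student densities with more than $1/2$ degrees of freedom are analytic.

For admissible $\rho$ there is a complex measure $\mu$ on the open upper half-plane such that
$$
\langle f\rangle:=\int f\,d\mu=\int_{\mathbb R}f\rho\,d\xi \tag{3.1}
$$
whenever $f$ is holomorphic there, continuous up to $\mathbb R$, and $O(|\xi|^{1/2})$ at infinity.

To construct $\mu$, put $\rho_1=\rho\mathbf 1_{[-\xi_0,\xi_0]}$ and integrate by parts:
$$
\int f\rho_1\,d\xi=\int\Big(\int_a^i f\,d\xi\Big)d\rho_1(a),
$$
with straight inner paths. Then move each tail integral to the other two sides of its truncated sector. Outside a bounded set, $\mu$ is carried by the cone $\operatorname{Im}\xi\ge\theta|\operatorname{Re}\xi|$. Also
$$
dm:=\Big(1+\log_+\frac1{\operatorname{Im}\xi}\Big)d|\mu|\quad\text{satisfies}\quad\int(1+|\xi|)^{1/2}dm<\infty. \tag{3.2}
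$$
We fix any $\mu$ with these properties. For analytic $\rho$ we take $\rho\,d\xi$ on the curve $\operatorname{Im}\xi=\theta(1+|\operatorname{Re}\xi|)$.

From now on, (1.2) is read with $v+i\pi r=\langle z\rangle$. For rational $\rho$ and holomorphic data, residues reduce it to the equations of [15].

An *initial state* is a pair $(z,s)$ in which $z$ is measurable, $\operatorname{Im}z\ge0$, and $z$ differs from a stationary profile by a bounded function. A *solution* is absolutely continuous in $t$ for almost every $\xi$, with $\int|z|\,d|\mu|$ locally integrable in $t$. We write $\|\cdot\|$ for the norm of $L^1(m)$ and measure distances between states by $\|z-\tilde z\|+|s-\tilde s|$.

For analytic densities, Theorem 2.1 has the expected nonlinear consequences at every $\Delta$.

**Proposition 3.2.** *Let $J=0$, and let $\rho$ be analytic, symmetric and unimodal.*

*(i) A stationary state with $gB(p)<1$ is locally exponentially stable in the supremum norm. A state with an unstable eigenvalue is unstable.*

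*(ii) Nonconstant periodic solutions bifurcate from every point of the Hopf curve. In particular, they exist at some negative inputs if $m_+m_-<2$.*

*Proof.* On the contour, $\operatorname{Re}k\ge c(1+|k|)$. Thus $\chi$ continues holomorphically across the imaginary axis. By (2.4), it is real on that axis only at $0$ and, if $p>0$, at $\pm2i\sqrt p$.

(i) A perturbation obeys $\dot u=-2ku+u^2+g\operatorname{Re}\langle u\rangle$, whose time-one map is smooth near $0$ in $L^\infty$. If $gB<1$, then (2.2) has no root with $\operatorname{Re}\lambda\ge0$. The Volterra kernel decays exponentially, so by the Paley–Wiener theorem [3] its resolvent does too. The derivative of the time-one map then has spectral radius less than one. An unstable eigenvalue makes this radius greater than one, which for a $C^2$ map implies instability [4, Theorem 5.1.5].

(ii) Fix $p>0$ and let $I=\mathcal I(p)$ vary with $g$. We work with absolutely convergent $2\pi$-periodic Fourier series. Since $|i\omega j+2k|\ge c(1+|j|)$, the equation $\omega u'=-2ku+u^2+\tilde q$ has a unique small solution for small real $\tilde q$. This solution is analytic in $(\tilde q,\omega)$, uniformly in $\xi$.

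The linearization of the condition $\tilde q=g\operatorname{Re}\langle u\rangle$ is the multiplier $1-g\chi(ij\omega)$. At the Hopf point it vanishes only for $j=\pm1$, and it tends to $1$ as $|j|\to\infty$. Lyapunov–Schmidt reduction, with real first coefficient $a\neq 0$, leaves the equation $1-g\chi(i\omega)+O(a)=0$.

The $g$-derivative of this equation is $-B\ne0$. By (2.4) and Fatou's lemma, $\frac d{d\omega}\operatorname{Im}\chi(i\omega)<0$ at $2\sqrt p$. The implicit function theorem now gives $(g,\omega)$ for every small $a$. The last claim follows from (2.6). ∎

### 3.2. Rest and rhythm at weak heterogeneity

Now set $g=1$, allow $J\neq0$, and let $\rho$ be any admissible density. For $|x|\le1/4$, define
$$
k_x(\eta)=\sqrt{(1/2-x)^2-\eta},\qquad \zeta_x=\tfrac12-k_x,\qquad b_x=\partial_x\zeta_x-1=\frac{\zeta_x-x}{k_x}.
$$
Thus $\zeta_x$ is the stationary profile in which the neuron $\xi=0$ rests at voltage $x$.

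For small $\Delta$ and $\mu$-almost every $\xi$, either $|\eta|\le1/32$ or $\operatorname{Im}\eta\ge\theta|\operatorname{Re}\eta|$. We consider only such $\eta$. With $w=(1+|\eta|)^{1/2}$ and some $\gamma\in(0,1]$, we have
$$
\gamma w\le\operatorname{Re}k_x\le|k_x|\le Cw,\qquad |\zeta_x-x|\le C|\eta|/w,\qquad |b_x|+|\partial_xb_x|\le C\min(1,|\eta|). \tag{3.3}
$$

Put
$$
H(x)=I-\mathcal I\big(-(1/2-x)^2\big)=I+x^2+E(x),\qquad I_c=-\min_{|x|\le1/4}\big(x^2+E(x)\big),
$$
where $E(x)=\operatorname{Re}\langle\zeta_x-x\rangle+\frac J\pi\operatorname{Im}\langle\zeta_x\rangle$. By (3.2) and (3.3), $\|E\|_{C^2}=O(\Delta^{1/2})$. The minimum is therefore attained at a single point $x_c$, and
$$
H(x)=I-I_c+\big(1+O(\Delta^{1/2})\big)(x-x_c)^2,\qquad x_c,\ I_c=O(\Delta^{1/2}). \tag{3.4}
$$
In the setting of Theorem 2.1, $I_c=I_*$ for small $\Delta$. Indeed, then $p_H=0$, and $\mathcal I(-a^2)=-(a-1/2)^2+O(\Delta^{1/2})$ uniformly in $a\geq0$.

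The *nearly synchronous* states form the sets
$$
\mathcal N(x,M,\varepsilon)=\big\{(z,s):\ |z-\zeta_0(\eta)-x|\le\varepsilon+M\min(1,|\eta|),\ |s|\le\varepsilon\big\}.
$$
In these states the bulk of the population is near the voltage $x$, while the tails may be displaced by order one.

**Theorem 3.3.** *Let $g=1$, let $\rho$ be admissible, and let $4J\tau<j_0^2$, where $j_0\approx2.405$ is the first zero of the Bessel function $\mathrm J_0$. For every $M$ there are $\varepsilon,\Delta_0,I_0>0$ with the following property. If*
$$
0<\Delta\le\Delta_0,\qquad -I_0\le I\le|\log\Delta|^{-5},\qquad |x|\le M,
$$
*then every state in $\mathcal N(x,M,\varepsilon)$ starts a unique global solution, and:*

*(i) If $I\le I_c$, the solution converges to a stationary state.*

*(ii) If $I>I_c$, it converges to a periodic orbit that does not depend on the initial state and has period*
$$
\mathcal T=\frac{\pi\,\big(1+O(\Delta^{1/2})\big)}{\sqrt{I-I_c}}+O(1).
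$$
*More precisely, there are times $t_j$, with $t_j-j\mathcal T$ convergent, at which the state converges geometrically to one point of the orbit. As $\Delta\to0$, the firing rate on the orbit has one pulse per period, with mass tending to one, and tends to zero uniformly away from the pulse.*

The condition on $J\tau$ holds for inhibition of any strength. It prevents one population spike from triggering another.

A cycle consists of a fast spike and a slow passage near $x_c$. With $L=\log(1/\Delta)$, we show that the spike expands distances by at most $e^{CL^2}$, while the slow passage contracts them by $e^{-cL^{5/2}}$. Constants below do not depend on $\Delta$ or $I$.

### 3.3. The population spike

Near a synchronous spike, $v(t)\approx-1/(t-t_0)$, which is not integrable. Its primitive has only a logarithmic singularity. We therefore work with $U(t)=\int_0^tq$, as in the theory of Sturm–Liouville operators with distributional potentials [17].

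Fix $T\ge1$ and $M$. For real $U$ and $\operatorname{Im}z_0\ge0$ with
$$
\|U\|_{L^4(0,T)}\le M,\qquad |z_0-\zeta_0(\eta)|\le M, \tag{3.5}
$$
define $z=U+y$ by $\dot y=z^2-z+\eta$ and $y(0)=z_0$. Put $P=\int_0^tz$. Then $Y=(\psi,\phi)=e^{-P}(1,y)$ solves the linear system
$$
\dot\psi=-U\psi-\phi,\qquad\dot\phi=(U^2-U+\eta)\psi+(U-1)\phi. \tag{3.6}
$$
It follows that
$$
\frac d{dt}\operatorname{Im}(\phi\bar\psi)=-\operatorname{Im}(\phi\bar\psi)+|\psi|^2\operatorname{Im}\eta. \tag{3.7}
$$
So $\psi$ never vanishes, and $y=\phi/\psi$ exists on all of $[0,T]$.

**Lemma 3.4.** *Assume (3.5).*

*(a) For every $\Lambda$, uniformly in $|\eta|\le\Lambda$, the vector $Y$ is bounded in $H^1(0,T)$ and bounded away from zero, and*
$$
|\{t:|\psi(t)|\le h\}|\le Ch,\qquad|\operatorname{Im}P|\le C,\qquad|\psi|\ge c\operatorname{Im}\eta .
$$
*Also $\operatorname{Im}z(t)\ge c\operatorname{Im}\eta$ for $t\ge1$.*

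*(b) For some $\Lambda$ and all $|\eta|\ge\Lambda$, the function $u=z-\zeta_0$ satisfies $\|u\|_{L^4}\le C$ and $|u-U+2k_0\,e*U|\le C$, where $e(t)=e^{-2k_0t}$.*

*Consequently, for all $\eta$,*
$$
\|P\|_{L^8(0,T)}\le Cw,\qquad\|z\|_{L^1(0,T)}\le C\Big(w+\log_+\frac1{\operatorname{Im}\eta}\Big). \tag{3.8}
$$

*Proof.* (a) The coefficients of (3.6) are bounded in $L^2$, which gives the bounds on $Y$. The function $f=\psi\exp\int_0^tU$ has derivative $-\phi\exp\int_0^tU$. Hence $f$ is bounded in $C^{1,1/2}$, and $|f|+|\dot f|\ge c$.

Divide $[0,T]$ into boundedly many intervals, on each of which either $|f|\ge c/4$, or $\operatorname{Re}(e^{i\vartheta}\dot f)\ge c/4$ for a constant $\vartheta$. This gives the sublevel bound. On intervals of the first kind, $\arg f$ has bounded derivative. On those of the second kind, $\operatorname{Re}(e^{i\vartheta}f)$ changes sign at most once, so $\arg f$ changes by at most $2\pi$. This bounds $\operatorname{Im}P=-\arg f$.

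Finally, $|\psi|\ge1/2$ on a fixed initial interval. After that interval, (3.7) gives $|\psi||\phi|\ge|\psi|^2\operatorname{Im}z\ge c\operatorname{Im}\eta$.

(b) We have $u=U+(z_0-\zeta_0)e-2k_0\,e*U+e*u^2$. By (3.3) and Young's inequality,
$$
\|u\|_{L^4(0,t)}\le C_1+C|k_0|^{-3/4}\|u\|_{L^4(0,t)}^2 .
$$
For large $\Lambda$, continuity in $t$ gives $\|u\|_{L^4}\le2C_1$. Then $e*u^2$ is bounded.

For (3.8), integrate the sublevel bound. For $|\eta|\le\Lambda$, it bounds $\log|\psi|$ in $L^8$ and gives $\int_0^T|\psi|^{-1}dt\le C(1+\log_+(1/\operatorname{Im}\eta))$. For larger $\eta$, use (b). ∎

Solutions of (1.2) correspond to fixed points of the causal map
$$
\mathcal F(U)=It+\operatorname{Re}\langle P\rangle+JS,\qquad \tau\dot S+S=N+\tau s(0),\quad S(0)=0,
$$
where $N=\operatorname{Im}\langle P\rangle/\pi$ is the integral of $r$, and $s=\dot S$. By (3.2) and (3.8), $\mathcal F(U)$ is absolutely continuous, vanishes at $0$, and has total variation at most $CL$.

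**Lemma 3.5.** *Two solutions that satisfy (3.5) and start at distance $d_0$ obey $\|U-\tilde U\|_{L^1(0,T)}\le e^{CL^2}d_0$. In particular, solutions are unique.*

*Suppose also that $|\psi(T)|\ge c$ for $|\eta|\le\Lambda$ and all convex combinations of the two pairs $(U,z_0)$, with $\Lambda$ as in Lemma 3.4(b). Then the distance at time $T$ is at most $e^{CL^2}d_0$.*

*Proof.* In this proof $\delta$ denotes differences, and $D(t)=\|\delta U\|_{L^1(0,t)}$. Both inputs are bounded by $CL$. We claim that
$$
|\delta P(t)|\le a(t,\xi)\big(|\delta z_0|+LD(t)\big),\qquad\int_0^Ta\,dt\le CL\Big(1+\log_+\frac1{\operatorname{Im}\xi}\Big). \tag{3.9}
$$

For $|\eta|\le\Lambda$, interpolate $(U,z_0)$ linearly in $\vartheta\in[0,1]$. Equation (3.6) gives $|\partial_\vartheta Y|\le C(|\delta z_0|+LD)$, and $\partial_\vartheta P=-\partial_\vartheta\psi/\psi$. So we may take $a=C\int_0^1|\psi_\vartheta|^{-1}d\vartheta$.

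For $|\eta|\ge\Lambda$, we have $\delta\dot y=(-2k_0+u+\tilde u)(\delta y+\delta U)$. By Lemma 3.4(b), $u$ and $\tilde u$ are bounded in $L^1$, and pointwise by $CL$. Hence
$$
|\delta y(t)|\le C|\delta z_0|+C(w+L)\int_0^te^{-2\gamma w(t-t')}|\delta U(t')|\,dt'. \tag{3.10}
$$
Integration gives (3.9) with constant $a$.

Let $\Theta(t)=d_0+\int_0^t\!\int|\delta P|\,d|\mu|\,dt'$. The definition of $\mathcal F$ gives $D\le C\Theta$, so
$$
\dot\Theta\le\int a|\delta z_0|\,d|\mu|+CL\,\Theta\int a\,d|\mu| .
$$
Gronwall's inequality and (3.9) yield $\Theta(T)\le e^{CL^2}d_0$.

Under the additional assumption, $a(T,\xi)\le C$. Then (3.9) bounds $\delta U(T)$ and $\delta s(T)$. The bound on $\partial_\vartheta Y$ and (3.10) give $|\delta y(T)|\le C(|\delta z_0|+LwD(T))$, which we integrate against $m$. ∎

Next we identify the limit of identical neurons at $I=0$. For $x>0$, put $N^x=\mathbf 1_{t>1/x}$ and $s^x=\tau^{-1}e^{-(t-1/x)/\tau}N^x$. For $x\le0$, put $N^x=s^x=0$. Define
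$$
\ddot\psi^x+Js^x\psi^x=0,\quad\psi^x(0)=1,\quad\dot\psi^x(0)=-x,
$$
$$
X^x=-\dot\psi^x/\psi^x,\qquad U^x=-\log|\psi^x|+J\int_0^ts^x .
$$
For $x>0$ and $t>1/x$, the equation has the solution $Z(t)=\mathrm J_0\big(2\sqrt{J\tau}\,e^{-(t-1/x)/(2\tau)}\big)$. It is positive because $4J\tau<j_0^2$, and it tends to $1$ exponentially. Since $\psi^x$ is a multiple of $Z\int_{1/x}^tZ^{-2}$, its only zero is at $1/x$. For every $x\ne0$, we get $X^x(t)\sim-1/t$ as $t\to\infty$.

A *synchronous sequence at $x$* is a sequence of parameters and of initial states in $\mathcal N(x',M,\varepsilon)$, with $M$ fixed, $\Delta,I,\varepsilon\to0$ and $x'\to x$.

**Lemma 3.6.** *Along a synchronous sequence at $x$, the solutions eventually exist on $[0,T]$, and $U\to U^x$ in $L^4$. Uniformly on compact subsets of $[0,T]$ on which $\psi^x\ne0$, we have $N\to N^x$, $s\to s^x$, and*
$$
|z(t,\xi)-\zeta_0(\eta)-X^x(t)|\le o(1)+C\min(1,|\eta|). \tag{3.11}
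$$

*Proof.* Choose $M_1>\|U^x\|_{L^4}$ so large that the initial states satisfy (3.5) with $M_1$. Let $U^\dagger=U\mathbf 1_{[0,t^\dagger]}$, where $t^\dagger\le T$ is the largest time with $\|U\|_{L^4(0,t^\dagger)}\le M_1$.

The map $U\mapsto\mathcal F(U^\dagger)$ is continuous on $L^4$, by (3.6), (3.8) and dominated convergence. Its range has uniformly bounded variation, so it is precompact. Schauder's theorem gives a fixed point $U=\mathcal F(U^\dagger)$, which is a solution on $[0,t^\dagger]$.

Consider the real solution of (3.6) with input $U^\dagger$, $\eta=0$ and initial value $(1,x)$. Along a subsequence, $t^\dagger\to t_*$, this solution converges uniformly to some $(\psi,\phi)$, and the associated function $f$ from Lemma 3.4 converges in $C^1$. Thus $\psi$ has finitely many zeros and changes sign at each interior zero. For each fixed $\xi$, $Y(\cdot,\xi)$ has the same limit.

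The function $\operatorname{Im}P$ is nondecreasing. Its increment across a zero of $\psi$ tends to an odd multiple of $\pi$ and is at most $2\pi$, as in Lemma 3.4. So the increment tends to $\pi$. Away from the zeros, therefore,
$$
P\to-\log|\psi|+i\pi N_\infty,
$$
where $N_\infty(t)$ counts the zeros before $t$.

By (3.8) and $\langle1\rangle=1$, the average $\langle P\rangle$ has the same limit in $L^4$. Hence $U\to U_\infty=-\log|\psi|+JS_\infty$ in $L^4$, where $\tau\dot S_\infty+S_\infty=N_\infty$. On $[0,t_*]$, the pair $(\psi,\phi)$ solves (3.6) with input $U_\infty$ and $\eta=0$.

Since $U_\infty\psi\to0$ at the zeros, $\psi$ is $C^1$. Between zeros, $X=-\dot\psi/\psi$ satisfies
$$
\dot X=X^2-X+\dot U_\infty=X^2+J\dot S_\infty ,
$$
that is, $\ddot\psi+J\dot S_\infty\psi=0$. Solving up to the first zero and then beyond it gives $\psi=\psi^x$ on $[0,t_*]$. So $\|U^\dagger\|_{L^4}$ has a limit smaller than $M_1$, which forces $t^\dagger=T$ eventually. As the limit is unique, the whole sequence converges.

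Now restrict $t$ to a compact set where $\psi^x\neq0$. For $|\eta|$ below a small constant, $Y$ is within $o(1)+C|\eta|$ of its limit, so $|\psi|\ge c$. The remaining $|\eta|\le\Lambda$ eventually lie in the cone, where Lemma 3.4(a) gives the same bound. Hence $|P|\le Cw$ for all $\xi$, and $U,N,s$ converge uniformly by dominated convergence.

For $|\eta|\le\Lambda$, (3.11) follows from $z=U+\phi/\psi$. For larger $\eta$ it follows from Lemma 3.4(b). Indeed, $k_0\,e*U$ is bounded there, because $U$ is bounded near $t$ and bounded in $L^1$. ∎

### 3.4. The slow passage

We add a real test neuron $\dot X=X^2-X+q$, which does not act on the population. Put $u=z-\zeta_X$ and $\sigma=s-\operatorname{Im}\langle\zeta_X\rangle/\pi$. Substitution gives
$$
\begin{aligned}
\dot X&=G:=H(X)+\operatorname{Re}\langle u\rangle+J\sigma,\\
\dot u&=-2k_Xu+u^2-b_XG,\\
\tau\dot\sigma&=-\sigma+\operatorname{Im}\langle u-\tau b_XG\rangle/\pi .
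\end{aligned} \tag{3.12}
$$
By Duhamel's formula, the solution continues as long as $u$ stays bounded and $|X|\le1/4$.

Define $n=\|wu\|+\frac{\pi\tau\gamma}2|\sigma|$ and $\kappa=\min(\gamma/4,1/(2\tau))$. While $\sup|u|\le\gamma/2$, (3.3) gives
$$
\partial_t|u|\le-\gamma|u|+C\min(1,|\eta|)|G|,\qquad\dot n\le-2\kappa n+C\Delta^{1/2}|G|,\qquad|G-H|\le C_0n. \tag{3.13}
$$
We use two conditions, with constants $\delta,\varrho>0$:

- **(E)** $-\delta/2\le X\le0$, $\ \sup|u|\le\gamma/4$ and $n\le\delta^2$.
- **(Q)** $H(X)>0$ and $n\le\varrho H(X)$.

**Lemma 3.7.** *There are $\varrho,\delta>0$ such that the following holds for small $\Delta$ and $|I|$. A solution satisfying (E) at time $0$ exists, with $|X|\le\delta$, until the first time $t_b\le\infty$ at which $X=\delta$. Moreover:*

*(a) We have $n\le n(0)e^{-\kappa t}+C\Delta^{1/2}$ and $\|u\|\le\|u(0)\|+C\Delta^{1/2}$. If $t_b<\infty$, the final state lies in $\mathcal N(\delta,1,Ce^{-\kappa t_b}+C\Delta^{1/2})$.*

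*(b) If $t_b=\infty$, then $I\le I_c$ and the solution converges to a stationary state.*

*(c) If (Q) holds initially, it persists, and $G/H=1+O(e^{-\kappa t}+\Delta^{1/2})$ lies in $[1/2,3/2]$.*

*(d) Let $I>I_c$. Suppose two solutions satisfy (E) and (Q) with the same $X(0)$ and start at distance $d_0$. They reach $X=\delta$ at distance at most $Ce^{-\kappa t_b}d_0$, where $t_b$ is either passage time. Their passage times differ by at most $Cd_0/(I-I_c)$.*

*Proof.* We choose $\varrho\le1/(2C_0)$ small, then $\delta$ small, and finally $\Delta$ and $|I|$ small. For $|X|\le\delta$ we then have $|H|\le2\delta^2$ and $|H'|\le3\delta$.

While also $\sup|u|\le\gamma/2$, (3.13) gives $\dot n\le-\kappa n+C\Delta^{1/2}\delta^2$. Hence $n\le\delta^2$, $|G|\le C\delta^2$, and
$$
|u|\le\tfrac\gamma4e^{-\gamma t}+C\delta^2\min(1,|\eta|)<\gamma/2 .
$$
So these bounds persist while $|X|\le\delta$. With (3.3) and (3.13), they give (a).

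Where $H\ne0$ and $n\le\varrho|H|$, we have $G/H\in[1/2,3/2]$ and $|\dot H|\le\kappa|H|$. Therefore
$$
\frac d{dt}\frac n{|H|}\le-\kappa\frac n{|H|}+C\Delta^{1/2}.
$$
This region is thus forward invariant, and $H$ cannot reach zero in it in finite time. This proves (c).

Outside the region, $|G|\le(C_0+1/\varrho)n$, so $\dot n\le-\kappa n$. Before entering it, $X$ therefore moves by at most $(C_0+1/\varrho)\delta^2/\kappa\le\delta/4$. Inside it, $X$ is monotone and cannot reach $-\delta$, because $H(-\delta)>0$. If $t_b=\infty$, then in either case $X$ converges to a zero of $H$ and $n\to0$. This proves (b).

For (d), compare the two solutions at equal values of $X$, using the time of the first. The terms containing $b_X$ cancel, leaving
$$
\partial_t(u-\tilde u)=(-2k_X+u+\tilde u)(u-\tilde u)-\frac{G-\tilde G}{\tilde G}\big(-2k_X\tilde u+\tilde u^2\big),
$$
$$
\tau\partial_t(\sigma-\tilde\sigma)=-(\sigma-\tilde\sigma)+\frac{\operatorname{Im}\langle u-\tilde u\rangle}\pi-\frac{G-\tilde G}{\tilde G}\Big(-\tilde\sigma+\frac{\operatorname{Im}\langle\tilde u\rangle}\pi\Big).
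$$
Let $d=\|u-\tilde u\|+\frac{\pi\tau\gamma}2|\sigma-\tilde\sigma|$. Then $|G-\tilde G|\le Cd$, and the last bracket in each line has norm at most $C\tilde n\le2C\varrho\tilde G$. Thus $\dot d\le(-2\kappa+C\varrho)d\le-\kappa d$.

The passage times differ by at most $\int|G-\tilde G|\,\tilde G^{-1}dt$, and $\tilde G\ge(I-I_c)/2$. ∎

### 3.5. Closing the cycle

A spike displaces the neurons in the tails by order one. The next lemma shows that they recover before the slow passage begins.

**Lemma 3.8.** *Given $x$ and $M$, there is $T$ with the following property. Along every synchronous sequence at $x$, the state at time $T$ eventually satisfies (E) with $X=X^x(T)$, and $\|u\|\to0$. If $x\ne0$, then $X^x(T)<0$ and (Q) eventually holds as well. If $x=0$, then $n\to0$.*

*Proof.* Choose $T_1\ge1$ beyond any zero of $\psi^x$, such that $|X^x|+|Js^x|\le\gamma^2/100$ for $t\ge T_1$. For any fixed $T>T_1$, Lemma 3.6 eventually gives $|q|\le\gamma^2/50$ on $[T_1,T]$. The discs $|z-\zeta_0(\eta)|\le\gamma/16$ are then forward invariant. By (3.11), they contain $z(T_1)$ for $|\eta|\le\eta_1$, where $\eta_1>0$ does not depend on $T$.

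For $|\eta|\ge\eta_1$, let $z^\flat$ solve the same equation as $z$, with the same input and $z^\flat(T_1)=\zeta_0(\eta)$. It stays in the disc. We use the contraction of the hyperbolic metric in the form
$$
h=\frac{|z-z^\flat|^2}{\operatorname{Im}z\,\operatorname{Im}z^\flat},\qquad\dot h=-\operatorname{Im}\eta\,\Big(\frac1{\operatorname{Im}z}+\frac1{\operatorname{Im}z^\flat}\Big)h\le-cwh.
$$

At time $T_1$, the numerator of $h$ is bounded by (3.11), and $\operatorname{Im}\zeta_0\ge cw$. Also $\operatorname{Im}z\ge c$, by Lemma 3.4(a) for bounded $\eta$ and by (3.11) for large $\eta$. So $h(T)\le Ce^{-cw(T-T_1)}$, with constants independent of $T$.

Since $|z-z^\flat|\le(h+\sqrt h)\operatorname{Im}z^\flat$ and $\operatorname{Im}z^\flat\le Cw$, a large $T$ gives $\sup|z(T)-\zeta_0|\le\gamma/8$. As $X^x(T)\to0$, it also gives $\sup|z(T)-\zeta_{X^x(T)}|\le\gamma/4$ and $-\delta/2\le X^x(T)\le0$.

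With $T$ fixed, (3.11) and dominated convergence give $\|wu\|\to0$. Hence $n\to\frac{\pi\tau\gamma}2s^x(T)$, while $H\to X^x(T)^2$. The first limit is zero or exponentially small in $T$. For $x\ne0$, the second is asymptotic to $T^{-2}$. The remaining claims follow for large $T$. ∎

*Proof of Theorem 3.3.* Follow a synchronous sequence to the time given by Lemma 3.8, and then apply Lemma 3.7. Part (c) if $x\neq0$, or part (a) if $x=0$, gives $\dot X\le2X^2+o(1)$. Since $X$ starts at a nonpositive value, $t_b\to\infty$. So each solution either converges to a stationary state, which requires $I\le I_c$, or reaches $\mathcal N(\delta,1,o(1))$.

Take first $x=\delta$ and $M=1$. Let $T$ be given by Lemma 3.8, and put $x_1=X^\delta(T)<0$. The preceding statements hold along every sequence. Hence there is $\varepsilon_0>0$ such that, for small $\Delta$ and $|I|$, every solution starting in
$$
\Sigma=\mathcal N(\delta,1,\varepsilon_0)
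$$
satisfies (E) and (Q) at time $T$, with $X=x_1$.

Decreasing $\varepsilon_0$ makes $U$ as close to $U^\delta$ in $L^4$ as we wish. The additional assumption of Lemma 3.5 then holds on $\Sigma$. For small $\eta$ it follows from $\psi^\delta(T)\ne0$ and continuous dependence in (3.6). For the remaining $|\eta|\le\Lambda$ it follows from Lemma 3.4(a).

By the first paragraph and compactness of $[-M,M]$, we can now choose $\varepsilon,\Delta_0,I_0$ so that every solution in the theorem either converges to a stationary state with $I\le I_c$, or reaches $\Sigma$. It remains to consider solutions starting in $\Sigma$.

(i) If $I\le I_c$, then $H$ has a zero in $(x_1,\delta)$, by (3.4) and the smallness of $I_0$ and $\Delta_0$. By Lemma 3.7(c), the test neuron cannot cross it. So $t_b=\infty$, and Lemma 3.7(b) applies.

(ii) If $I>I_c$, then (3.4) and Lemma 3.7(c) give
$$
t_b\big(1+O(\Delta^{1/2})\big)+O(1)=\int_{x_1}^\delta\frac{dx}{H(x)}=\frac{\pi\big(1+O(\Delta^{1/2})\big)}{\sqrt{I-I_c}}+O(1).
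$$
Since $I-I_c\le2L^{-5}$, we get $t_b\ge cL^{5/2}$.

Let $\Phi$ send a state in $\Sigma$ to the state at time $T+t_b$. By Lemma 3.7(a), $\Phi$ maps $\Sigma$ into itself. By Lemmas 3.5 and 3.7(d), its Lipschitz constant is at most
$$
C\exp\big(CL^2-c\kappa L^{5/2}\big)\le\tfrac12 .
$$
The set $\Sigma$ is complete for our distance. So $\Phi$ has a unique fixed point, which attracts all of $\Sigma$ geometrically and generates a solution of period $\mathcal T=T+t_b$. The return times converge geometrically by Lemma 3.7(d), so $t_j-j\mathcal T$ converges.

As $\Delta\to0$, the fixed points form a synchronous sequence at $\delta$. By Lemma 3.6, $r$ has mass tending to one near $t=1/\delta$, and it tends to zero uniformly away from that time on $[0,T]$. By Lemmas 3.8 and 3.7(a), it also tends to zero uniformly on $[T,\mathcal T]$. In particular, $\mathcal T$ is the minimal period. ∎

**Remark 3.9.** The periodic solution is holomorphic in $\xi$, as the contour prescription presupposes. By (3.7), the period map of each Riccati equation is a Möbius map that takes the closed upper half-plane, including $\infty$, into its interior. It therefore has a unique fixed point there, which depends holomorphically on $\eta$. Compare [11].

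## 4. Nonuniversal transitions to synchrony

Identical neurons start to fire at $I=0$, and $I_c\to0$ as $\Delta\to0$. Suppose $I_c(\Delta_1)<0$ for some small $\Delta_1$, and fix $I\in(I_c(\Delta_1),0)$. By Theorem 3.3, a nearly synchronous population comes to rest for all sufficiently small $\Delta$, but fires rhythmically at $\Delta_1$. At weak heterogeneity, the sign of $I_c$ thus decides whether diversity induces synchrony. We restore $g$ in the statements below.

### 4.1. Tails and chemical synapses

**Theorem 4.1.** *Let $\rho$ be admissible, fix $g$ and $J$, and let $\Delta\to0$.*

*(a) If $\rho$ has zero mean and finite variance, then $I_c\sim-\operatorname{Var}(\xi)\,\Delta^2/g^2$.*

*(b) If $\rho$ is even and $\rho(\xi)\sim c|\xi|^{-1-\alpha}$, with $c>0$ and $1/2<\alpha<2$, then*
$$
I_c=\frac{c\,K_\alpha g^2}2\Big(\frac{4\Delta}{g^2}\Big)^\alpha\Big[\cot\frac{\pi\alpha}2-\frac J{\pi g}+o(1)\Big],\qquad K_\alpha=\frac{\Gamma(3/2)\,\Gamma(\alpha-1/2)}{\Gamma(\alpha+1)} .
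$$
*For $\alpha=2$, instead, $I_c\sim-2c\,(\Delta^2/g^2)\log(1/\Delta)$.*

*Proof.* Set $g=1$ and $a=1/2-x$. Then $E(x)=a\,\mathcal E(\Delta/a^2)$, where
$$
\mathcal E(\ell)=\int f(\ell\xi)\rho\,d\xi,\qquad f(y)=1-\sqrt{(1-y)_+}+\frac J\pi\sqrt{(y-1)_+}.
$$
By the definition of $I_c$,
$$
-E(0)\le I_c\le-E(x_c),\qquad x_c\to0. \tag{4.1}
$$
So it suffices to expand $\mathcal E$ at zero.

We have $f(y)=y/2+y^2/8+O(y^3)$ near zero, and $|f(y)-y/2|\le Cy^2$ everywhere. In case (a), dominated convergence gives $\mathcal E(\ell)\sim\operatorname{Var}(\xi)\ell^2/8$.

In case (b), $|f(y)+f(-y)|\le C\min(y^2,y^{1/2})$ for $y>0$. For $\alpha=2$, the expansion of $f$ gives $\mathcal E(\ell)\sim\frac c4\ell^2\log(1/\ell)$. For $\alpha<2$, dominated convergence gives
$$
\ell^{-\alpha}\mathcal E(\ell)\to c\int_0^\infty[f(y)+f(-y)]\,y^{-1-\alpha}dy .
$$

To evaluate this integral, write $f=\operatorname{Re}f_0+\frac J\pi\operatorname{Im}f_0$, with $f_0(y)=1-\sqrt{1-y-i0}$. For $1/2<\alpha<1$, let $Q_\pm=\int_0^\infty f_0(\pm y)y^{-1-\alpha}dy$. Rotating the ray through the upper half-plane gives $Q_+=e^{-i\pi\alpha}Q_-$. Here $Q_-$ is real, and $\operatorname{Im}Q_+=K_\alpha$ is a beta integral. Therefore
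$$
\operatorname{Re}Q_++Q_-=-K_\alpha\cot(\pi\alpha/2).
$$
The integral thus equals $K_\alpha[J/\pi-\cot(\pi\alpha/2)]$. Analyticity in $\alpha$ extends this identity to $1/2<\alpha<2$. ∎

For symmetric power-law tails, the sign of $I_c$ changes at
$$
\alpha_c=1-\frac2\pi\arctan\frac J{\pi g}.
$$
In the setting of Theorem 3.3, weak diversity induces synchrony if $\alpha>\alpha_c$ and does not if $\alpha<\alpha_c$. The Lorentzian exponent $\alpha=1$ is critical only without chemical synapses. Inhibition moves $\alpha_c$ toward $2$, while moderate excitation gives even the Lorentzian a diversity-induced transition.

In the diagram of [15] for strong inhibition, the Gaussian population needs positive input to oscillate. By part (a), this cannot persist as $\Delta\to0$ with $g,J,\tau$ fixed.

### 4.2. Mixtures of Lorentzians

**Proposition 4.2.** *Let $J=0$, and let $\rho$ be as in Theorem 2.1 and a mixture of centered Lorentzians. Then $I_*>0$ for all $g$ and $\Delta$.*

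*Proof.* For a Lorentzian of half-width $y$ in $\eta$, residues give
$$
\mathcal I(-g^2/4)=g\Big(\operatorname{Re}\sqrt{g^2/4-iy}-g/2\Big)>0.
$$
Average over $y$ and use (2.5). ∎

Student's density is proportional to $(1+\xi^2)^{-(1+\alpha)/2}$. For $1/2<\alpha<1$ it is such a mixture, because it is proportional to $\int_0^\infty t^{-(1+\alpha)/2}(1+t+\xi^2)^{-1}dt$. Together with Theorem 4.1, this settles the family for $J=0$: the threshold $I_*$ is negative for some $g$ and $\Delta$ if and only if $\alpha>1$.

### 4.3. Repeated transitions

**Proposition 4.3.** *Let $J=0$. There is an analytic, symmetric, unimodal density for which $I_c$ changes sign infinitely often as $\Delta\to0$. Hence, for every $n$, there is an input $I<0$ at which a nearly synchronous population alternates at least $n$ times between rest and an attracting rhythm as $\Delta$ increases.*

*Proof.* Set $g=1$. Let $\varphi$ be the standard Gaussian density, and put
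$$
\rho(\xi)=(1-1/b)\sum_{j\ge0}b^{-2j}\varphi(\xi/b^j),\qquad b\ge2 .
$$
This density is symmetric and unimodal, and it is analytic with $\beta=1$.

Let $\mathcal E_\varphi$ be the function $\mathcal E$ for $\varphi$. It satisfies $|\mathcal E_\varphi(y)|\le C\min(y^2,y^{1/2})$. It is positive at some small $y_1$ and negative at some large $y_2$. Uniformly in $i\ge0$ and in $y$ near $y_1$ or $y_2$,
$$
\frac{b^i\,\mathcal E(yb^{-i})}{1-1/b}=\sum_{j\ge-i}b^{-j}\mathcal E_\varphi(yb^j)=\mathcal E_\varphi(y)+O(b^{-1/2}).
$$
Fix $b$ large. By (4.1), for all large $i$ we have $I_c<0$ at $\Delta=y_1b^{-i}/4$ and $I_c>0$ at $\Delta=y_2b^{-i}/4$. Now apply Theorem 3.3 to finitely many of these values, with $I<0$ close to zero. ∎

## 5. Discussion & conclusion

With gap junctions alone, much of the Lorentzian phase diagram is shared by all the symmetric unimodal densities of Theorem 2.1. Away from bifurcation points there are at most two unstable eigenvalues. There is one Hopf curve, its frequency is that of the modal neuron, and it ends on the fold curve.

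The position of this diagram relative to $I=0$ is not universal. The product $m_+m_-$ locates the end of the Hopf curve, and the tails locate the threshold at weak heterogeneity. For $J=0$, the Lorentzian is exactly critical for both, which accounts for the exceptional behavior reported in [15]. Unimodality does not even bound the number of diversity-induced transitions.

The mechanism behind Theorem 3.3 is the classical birth of a cycle from a saddle-node loop [18]. Here the loop passes through a singularity of the coupling, and the tails never follow the bulk. Lemmas 3.5, 3.6 and 3.8 deal with these two difficulties.

Several questions remain open. We construct periodic solutions near the Hopf curve for analytic densities, and near threshold at weak heterogeneity, but not throughout the region $I>I_*$. We do not determine the criticality of the Hopf bifurcation or exclude other attractors far from synchrony. Finite networks are also outside our results, as are the regularized gap junctions of [7] and the asymmetric spikes of [9].
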